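# The Hard Phase of Sparse Noise Denoising: A Reduction from the Binary Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of density $\rho_x$ is observed through a Gaussian matrix. All but a fraction $\eta$ of the measurements are hit by Gaussian impulses, and the rest carry a noise floor of order $\eta$. Up to logarithms, exhaustive search reaches the floor at compression ratio $\rho_x/\eta$, and a polynomial-time decoder reaches it at $\rho_x/\eta^{4/3}$. We prove that below the second ratio, any polynomial-time decoder that substantially improves on least squares yields a quantum algorithm for the symmetric binary perceptron beyond its conjectured algorithmic threshold. If no such algorithm exists, the hard phase predicted by statistical mechanics is real for all efficient decoders, at constant densities and constant compression ratio. For noise without a floor, the exponent $4/3$ is also derived from worst-case lattice hardness.

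## I. Introduction

Linear measurements of a sparse signal can remain useful even when most of them are corrupted. Consider

$$y=Ax+w, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ is known, $x$ is sparse, and $w$ vanishes, or nearly vanishes, on an unknown fraction $\eta$ of its entries.

Vehkaperä, Kabashima and Chatterjee [1] analyzed the decoder that minimizes $\|y-Ax\|_1+\lambda\|x\|_1$ when the signal and the noise are Bernoulli–Gaussian. The replica method gave them its reconstruction threshold and its mean square error (MSE). Rigorous analyses of such programs appear in [2]–[4]. For $K$ non-zero signal entries and small $\eta$, the program uses about $K/\eta^2$ measurements, whereas exhaustive search needs only about $K/\eta$.

Statistical mechanics predicts that part of such a gap is a *hard phase*, in which the data determine the signal but no efficient decoder finds it [5], [6]. The evidence concerns restricted classes of algorithms, such as first-order methods [7]. For (1), Diakonikolas et al. [8] proved a statistical query lower bound under a lattice-valued noise law. The closest work is by Compton and Schramm [9]. For regression in dimension $K$ with planted noiseless samples, they give an efficient estimator when $\eta M\gg K^{3/4}M^{1/4}$, that is, $M\gg K\eta^{-4/3}$, and a nearly matching statistical query bound. The exponent $4/3$ is therefore not new here. We know of no reduction that establishes it for unrestricted algorithms.

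We therefore pose the two questions of [1] *for all polynomial-time decoders*:

1. At which compression ratios $\alpha=M/N$ can an efficient decoder exploit the clean measurements?
2. What is the smallest MSE it can attain at lower ratios?

Both are answered, up to logarithmic factors, in the large system limit (LSL). The lower bounds rest on a conjecture about the binary perceptron, a problem with no planted signal. The reduction that links the two problems is unconditional. It runs the decoder inside a quantum computation, an idea due to Regev [10] and developed in [11]–[13].

## II. Problem Formulation and Methods

Let $\gamma_b$ be the density of $\mathcal N(0,b^2)$. The entries of $A$ are independent $\mathcal N(0,1/N)$ variables. The entries of $x$ and $w$ are independent, with laws

$$x_j\sim(1-\rho_x)\delta_0+\rho_x\gamma_{1/\sqrt{\rho_x}},\qquad w_i\sim\eta\gamma_\varepsilon+(1-\eta)\gamma_1 . \tag{2}$$

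The received signal and the impulses thus have unit power. For $\varepsilon=0$ this is the model of [1] with noise density $1-\eta$. We call $\varepsilon$ the *floor* and put $\ell=\ln(1/\eta)$.

In the LSL, $M=\lfloor\alpha N\rfloor$ and $N\to\infty$ with $\alpha,\rho_x,\eta,\varepsilon$ fixed. A decoder *attains* $D$ if, for all large $N$,

$$\mathsf P\{N^{-1}|\hat x-x|^2\le D\}\ge0.99 .$$

It is *efficient* if it runs in classical or quantum polynomial time, and it may know all parameters of (2). Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

### A. The Symmetric Binary Perceptron

Given independent *columns* $g_1,\dots,g_{\Lambda d}\sim\mathcal N(0,I_d)$, the task is to find signs $\sigma_j\in\{\pm1\}$ with small discrepancy $\|\sum_j\sigma_jg_j\|_\infty$.

For large fixed $\Lambda$, discrepancy of order $2^{-\Lambda}\sqrt{\Lambda d}$ is achievable [14]. Known efficient algorithms remain at order $\sqrt d$, up to logarithms of $\Lambda$ [15], [16]. Gamarnik, Kızıldağ, Perkins and Xu [16] proved an overlap gap barrier at order $\sqrt{d/\ln\Lambda}$ and conjectured that these algorithms are essentially optimal. Vafa and Vaikuntanathan [17] derived the corresponding hardness from worst-case lattice assumptions when $\Lambda$ grows at least polynomially in $d$. We use the conjecture for fixed $\Lambda$, extended to quantum algorithms.

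**Perceptron hypothesis.** There is a constant $c_1>0$ such that, for every sufficiently large fixed integer $\Lambda$, no polynomial-time quantum algorithm achieves discrepancy $\sqrt d/(\ln\Lambda)^{c_1}$ with probability at least $1/2$ for all large $d$.

### B. Method

Start from the uniform superposition of all sign vectors and measure their signed sum with an accuracy better than $\sqrt d$ per coordinate. This imprints an unknown vector $q$ on the phases of the signs. We convert these phases into an instance of (1), using side information about $q$ whose Fisher information is small. The decoder then locates $q$. Once $q$ can be located, a phase shift moves the measured sum by a chosen amount, so the error left by a crude classical balancing step can be removed.

## III. Results and Discussion

The main result is the following reduction.

**Proposition 1.** *Let $20\eta\le\varepsilon\le\eta^{2/3}$, $R\ge C$, and*

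$$\eta^{4/3}\le D\le R^{-9}\ell^{-6}\min\{1,\rho_x/\alpha\}. \tag{3}$$

*Suppose that an efficient decoder attains $cD$ in the LSL, possibly when told the support of $x$. Put $\Lambda=\lceil R^{48}\eta^{-2}\rceil$. Then a polynomial-time quantum algorithm, given $4\Lambda d$ columns, achieves discrepancy $C\sqrt{d\ln R}/R$ with probability at least $1/2$ for all large $d$.*

Take $R=\ell^{c_1+1}$. For small $\eta$ we have $\ln(4\Lambda)\le3\ell$ and $C\sqrt{\ln R}/R\le(3\ell)^{-c_1}$. This gives the following consequence, with $\beta=9c_1+15$.

**Corollary.** *Assume the perceptron hypothesis. Let $\eta$ be sufficiently small and $20\eta\le\varepsilon\le\eta^{2/3}$. If*

$$\alpha\le\rho_x\,\eta^{-4/3}\ell^{-\beta},$$

*then no efficient decoder attains $c\,\ell^{-\beta}\min\{1,\rho_x/\alpha\}$.*

For $\alpha\ge 2\rho_x$, the MSE of least squares on the true support is of order $\rho_x/\alpha$. Below the threshold, efficient decoders therefore gain almost nothing from the sparsity of the noise. The next result shows that both the threshold and the error are correct up to logarithms. Its part (b) is an LSL counterpart of the upper bound in [9].

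**Proposition 2.** *Let $\eta\le\varepsilon\le\eta^{2/3}$ and $\bar\rho=\rho_x\ln(e/\rho_x)$. In the LSL:*

*(a) an efficient decoder attains $C\bar\rho/\alpha$;*

*(b) an efficient decoder attains $\varepsilon^2$ if $\alpha\ge C\bar\rho\,\eta^{-4/3}$;*

*(c) exhaustive search attains $4\varepsilon^2$ if $\alpha\ge C\rho_x\varepsilon\eta^{-2}\ln(e/(\rho_x\varepsilon))$.*

For example, let $\varepsilon=20\eta$ and $\rho_x=\eta^2$, so that the relevant ratios are below one. Throughout the interval $C\eta\ell\le\alpha\le\eta^{2/3}\ell^{-\beta}$, an MSE of order $\eta^2$ is attainable. Under the hypothesis, no efficient decoder attains even $c\eta^{4/3}$ there.

Proposition 1 needs a floor of at least $20\eta$, and we do not prove LSL hardness for $\varepsilon=0$. Outside the LSL, the exponent needs neither a floor nor the perceptron hypothesis.

**Proposition 3.** *Fix $\rho_x$ and constants $b,b'>0$. Let $\varepsilon=0$, $\eta=N^{-b}$ and $1\le M\le\eta^{-4/3}N^{-3}$. Suppose that an efficient decoder, given $y$ rounded to multiples of $N^{-b'}$, attains $\eta^{4/3}/100$. Then the worst-case shortest vector problem GapSVP, with some polynomial approximation factor, has a polynomial-time quantum algorithm.*

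Since $b$ is arbitrary, lattice hardness rules out any sample bound $\mathrm{poly}(N)\,\eta^{-4/3+\delta}$, $\delta>0$, for decoders that use inverse-polynomial precision.

## IV. Analysis

In Sections IV-A to IV-D, $o(1)$ refers to $d\to\infty$ with all other parameters fixed. We use standard concentration inequalities [18]. In particular, if $G$ is a $d\times n$ standard Gaussian matrix and $1\le m\le n$, a union bound over column sets $S$ gives

$$\max_{|S|\le m}\|G_S\|\le2\sqrt d+C\sqrt{m\ln(en/m)} \tag{4}$$

with probability at least $1-e^{-d/2}$.

### A. Classical Balancing

The first lemma follows the multiscale majority method of Kim and Roche [19].

**Lemma 1.** *(i) Given a target $t$ with $|t|\le m/2$ and $m$ fresh columns, one can efficiently choose signs such that $\zeta=\sum_j\sigma_jg_j-t$ satisfies $\mathsf E|\zeta|^2\le md$ and*

$$\mathsf P\{|\zeta_l|>b\sqrt m\}\le2e^{-cb^2}\qquad\text{for all } l \text{ and } b>0. \tag{5}$$

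*(ii) Let $R\ge2$. Suppose that an algorithm finds a signed sum of Euclidean norm at most $Cd/R$ with probability at least $0.6$. With a predetermined number of further columns, at most $d$, it can be extended to achieve discrepancy $C\sqrt{d\ln R}/R$ with probability at least $1/2$.*

*Proof.* (i) Multiply $\operatorname{sgn}\langle g_j,t\rangle$ by an independent sign of mean $\sqrt{\pi/2}\,|t|/m$. For $t=0$ use uniform signs. The vectors $\sigma_jg_j$ are independent with mean $t/m$, and their coordinates have the absolute values of standard Gaussians. Both bounds follow.

(ii) Put $m_j=\lceil4^{-j}d/R^2\rceil$. Run the algorithm on a uniformly rotated copy of its columns. On success, the signed sum $\zeta^{(0)}$ of the original columns has uniform direction, so it satisfies (5) with $m=m_0$.

At stage $j$, clip the coordinates of $\zeta^{(j)}$ at $\pm b_j\sqrt{m_j}$, where $b_j^2=C\ln(2^{j+1}R)$. The excess has mean squared norm at most $Cdm_je^{-cb_j^2/2}$. If the constant in $b_j$ is large, its norm exceeds $m_{j+1}/2$ with probability at most $2^{-j}/100$. Cancel the excess by (i), using $m_{j+1}$ fresh columns, and call the new error $\zeta^{(j+1)}$.

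Stop at the first $j$ with $4^j\ge\ln d$. By (5), $\|\zeta^{(j)}\|_\infty\le C\sqrt d/R$ with probability $1-o(1)$. The clipped parts contribute at most $\sum_jb_j\sqrt{m_j}\le C\sqrt{d\ln R}/R$ to each coordinate. ∎

### B. Estimation from Phases

A *reading* of $q\in\mathbb R^d$ along $g$ is the angle $\langle g,q\rangle+\nu \pmod{2\pi}$, where $\nu$ is independent with density $\pi^{-1}\cos^2\nu$. Direct integration gives $\mathsf E\cos2\nu=1/2$, $\mathsf E\sin2\nu=0$, and

$$\mathsf E\tan^2\nu=1,\qquad \mathsf E[\tan^2\nu;\ |\tan\nu|>b]\le C/b,\qquad \mathsf E|\tan\nu|^{5/2}<\infty. \tag{6}$$

The next lemma turns any rough estimate of $q$ into a smooth function of the readings alone.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Let $n=\Lambda d$ with $\Lambda\ge R\ge C$. Let $G=[g_1,\dots,g_n]$ be standard Gaussian and independent of $q$, where $|q|\le2R$. Let $\varphi=G^{\mathsf T}q+\nu$ be the readings.*

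*There is a map $X:\mathbb R^n\to\mathbb R^d$, depending on $G$, that is $CR^2$-Lipschitz and $\pi$-periodic in each variable, such that with probability at least $1-Ce^{-cd}$:*

*(a) $X(\varphi)$ is computable within $2^{-d}$ in polynomial time from $G$, $\varphi$ and any point within $c_0$ of $q$;*

*(b) the Jacobian satisfies $X'(\varphi)G^{\mathsf T}=I$ and $\|X'(\varphi)\|\le8/\sqrt n$.*

*Moreover, with $\tan$ applied entrywise,*

$$\mathsf E|X'(\varphi)\tan\nu|^2\le C\Lambda^{-1/3}+o(1). \tag{7}$$

*Proof.* Define

$$F(h)=\frac1n\sum_i\cos(2\nu_i-2\langle g_i,h\rangle),\qquad H(h)=\sum_i\cos(2\nu_i-2\langle g_i,h\rangle)\,g_ig_i^{\mathsf T},$$

so that $-\nabla^2F=4H/n$. For a small absolute constant $r_0$, let $\mathcal E$ be the event that

$$\|G\|\le2\sqrt n,\qquad H(h)\succeq\tfrac n4I\ \text{ for }|h|\le r_0,\qquad \sup_{|h|\le5R}\big|F(h)-\tfrac12e^{-2|h|^2}\big|\le\tfrac{r_0^2}{100}.$$

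We claim that $\mathsf P(\mathcal E)\ge1-Ce^{-cd}$. The first condition is standard and makes $F$ 4-Lipschitz. The third then follows from Hoeffding's inequality on a net of size $(CR)^d$.

For the second, Bernstein's inequality and a net give $H(0)\succeq0.45nI$. Indices with $|\langle g_i,h\rangle|\le0.01$ contribute at most $0.08n$ to $\|H(h)-H(0)\|$. There are at most $4\cdot10^4r_0^2n$ other indices. By (4), they contribute at most $0.1n$ when $r_0$ is small and $\Lambda$ is large. This proves the claim.

On $\mathcal E$, we have $F(0)-F(h)\ge r_0^2/50$ for $r_0/4\le|h|\le5R$. Hence $F$ has a unique maximizer $h_*$ on $|h|\le5R$. Strong concavity on $|h|\le r_0$ gives

$$|h_*|\le r_0/4,\qquad |h_*|\le|\nabla F(0)|,\qquad F(h_*)-F(h)\ge cR^{-2}|h-h_*|^2. \tag{8}$$

Gradient ascent with step $1/16$, started within $c_0=r_0/4$ of the origin, stays in $|h|\le r_0$ and converges geometrically to $h_*$.

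We now construct $X$. Put $X=0$ if $\|G\|>2\sqrt n$. Otherwise let

$$F_\varphi(v)=\frac1n\sum_i\cos(2\varphi_i-2\langle g_i,v\rangle),$$

so that $F_\varphi(q+h)=F(h)$. Let $\mathcal S$ be the set of $\varphi$ for which $F_\varphi$ has an interior maximizer $X(\varphi)$ on $|v|\le3R$, with the quadratic decay in (8) and with Hessian $\preceq-I$ at that point. On $\mathcal E$ we have $\varphi\in\mathcal S$ and $X(\varphi)=q+h_*$. This proves (a).

For $\varphi,\tilde\varphi\in\mathcal S$, add the two quadratic decay inequalities and use $|\nabla(F_\varphi-F_{\tilde\varphi})|\le8|\varphi-\tilde\varphi|/\sqrt n$. It follows that $X$ is $(CR^2/\sqrt n)$-Lipschitz on $\mathcal S\subset(\mathbb R/\pi\mathbb Z)^n$. Extend each coordinate to this torus with the same constant, by McShane's formula.

Almost everywhere on $\mathcal S$, the extension has the same derivative as the local branch of critical points of $F_\varphi$. Implicit differentiation therefore gives, on $\mathcal E$,

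$$X'(\varphi)=H(h_*)^{-1}G\operatorname{diag}(\cos2r_i),\qquad r_i=\nu_i-\langle g_i,h_*\rangle .$$

This proves (b).

For (7), write $\cos2r_i=\cos2\nu_i+(\cos2r_i-\cos2\nu_i)$. Independence gives $\mathsf E|\sum_ig_i\cos2\nu_i\tan\nu_i|^2\le nd$. Also $\mathsf E|\nabla F(0)|^2\le4d/n$, so $\mathsf E[|G^{\mathsf T}h_*|^2;\mathcal E]\le16d$. Splitting the indices at $|\tan\nu_i|=b$ yields

$$\mathsf E\Big[\sum_i(\cos2r_i-\cos2\nu_i)^2\tan^2\nu_i;\ \mathcal E\Big]\le C(b^2d+n/b).$$

With $b=\Lambda^{1/3}$, the contribution of $\mathcal E$ to (7) is at most $C\Lambda^{-1/3}$. By (6) and Hölder's inequality, its complement contributes at most $CR^4n\,\mathsf P(\mathcal E^c)^{1/5}=o(1)$. ∎

### C. From an Estimator to a Perceptron Algorithm

Consider the following experiment. Independent coins select $M=O(d)$ disjoint subsets of $n$ columns, with sums $b_1,\dots,b_M$. A pair $(q,s)$ is drawn from a density $p$ that depends only on the $b_i$ and the coins. An observer receives the $b_i$, the coins, the *side information* $s$, and one reading $\vartheta_i$ of $q$ along each $b_i$.

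**Lemma 3.** *Let $R\ge C$, $\Lambda\ge R^{48}$ and $n=\Lambda d$. Suppose that:*

1. *$\sqrt p$ is Lipschitz in $q$, vanishes for $|q|\ge2R$, and can be prepared as a quantum state within $o(1)$ in polynomial time;*
2. *the Fisher information $\mathcal I=4\,\mathsf E\int|\nabla_q\sqrt p|^2$ is at most $Cd^2/R^2$;*
3. *an efficient observer finds $q$ within $c_0$ with probability at least $0.99-o(1)$.*

*Then, for any number of columns between $3n$ and $4n$, a polynomial-time quantum algorithm finds a signed sum of norm at most $Cd/R$ with probability at least $0.6$.*

*Proof.* Use $n$ columns for the experiment and put $B=[b_1,\dots,b_M]$. Let another $n$ columns form the matrix $G$ of Lemma 2. Reserve $\lceil Cd\Lambda^{1/2}\rceil$ and $\lceil Cd\Lambda^{1/4}\rceil$ columns for two applications of Lemma 1(i). Give all unused columns the sign $+1$, and call their sum $b_0$.

Regard $q$ as a point of a torus of side $5R$. Write $\mathsf k=-\mathrm i\nabla_q$, $\mathsf z=-\mathrm i\nabla_\varphi$ and $\tilde{\mathsf z}=-\mathrm i\nabla_\vartheta$. These operators commute and are measured by Fourier transforms. The algorithm is as follows.

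1. Prepare the state
$$\Psi=\sqrt{p(q,s)}\ \prod_{i\le n}\frac{\cos(\varphi_i-\langle g_i,q\rangle)}{\sqrt\pi}\ \prod_{i\le M}\frac{\cos(\vartheta_i-\langle b_i,q\rangle)}{\sqrt\pi}.$$
2. Measure $\mathsf k$, with outcome $k$. Let $\Psi_k$ be the corresponding unnormalized projection of $\Psi$.
3. Apply Lemma 1(i) to the target $k-b_0$, and again to what remains of it. Write the resulting signed sum as $k-b_0-t$. If a target is too long, or if $|t|>\tau:=Cd\Lambda^{1/8}$, record a failure and set $t=0$.
4. Multiply the state by $U_t=\exp(\mathrm i\langle t,X(\varphi)\rangle)$.
5. Measure $\mathsf z$ and $\tilde{\mathsf z}$, with outcomes $z,\tilde z$. Give $g_i$ the sign $\operatorname{sgn}z_i$, and give every column in $b_i$ the sign $\tilde z_i$.

We first analyze these steps as exact operations. In $\Psi$, the entries of $\mathsf z$ and $\tilde{\mathsf z}$ are independent uniform signs. Step 4 commutes with $\tilde{\mathsf z}$, so $\tilde z_i=\pm1$. Since $U_t$ is $\pi$-periodic, each $z_i$ remains odd. Unless step 3 fails, the total signed sum is

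$$(k-t+Gz+B\tilde z)-G(z-\operatorname{sgn}z). \tag{9}$$

*The first term of (9).* The operator $\mathsf T=\mathsf k+G\mathsf z+B\tilde{\mathsf z}$ annihilates every cosine factor of $\Psi$. Hence $\mathsf E\|\mathsf T\Psi\|^2=\mathcal I/4$, and consequently $\mathsf E|k-b_0|^2\le Cnd$.

By Markov's inequality and Lemma 1(i), the three successive norms in step 3 are at most $Cd\Lambda^{1/2}$, $Cd\Lambda^{1/4}$ and $Cd\Lambda^{1/8}$. With suitable constants, that step fails with probability at most $0.03$.

The product rule gives $\mathsf zU_t=U_t(\mathsf z+X'^{\mathsf T}t)$. Therefore

$$(\mathsf T-t)U_t\Psi_k=U_t\big(\mathsf T+GX'^{\mathsf T}t-t\big)\Psi_k .$$

The multiplier $GX'^{\mathsf T}t-t$ vanishes wherever Lemma 2(b) holds. Elsewhere it is polynomially bounded, uniformly over $|t|\le\tau$. On average over $k$, step 2 leaves the law of $\varphi$ unchanged. Summing squared norms over $k$ gives

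$$\mathsf E|k-t+Gz+B\tilde z|^2\le\mathcal I/2+o(1)\le Cd^2/R^2. \tag{10}$$

*The second term of (9).* Since $\mathsf z_i^2\Psi_k=\Psi_k$,

$$\|\mathsf zU_t\Psi_k\|^2=n\|\Psi_k\|^2+\|X'^{\mathsf T}t\,\Psi_k\|^2+2\operatorname{Re}\big\langle\Psi_k,\ t^{\mathsf T}X'\mathsf z\,\Psi_k\big\rangle .$$

The vector $t$ depends on $k$. However, $X'\mathsf z$ does not depend on $t$, and it commutes with the projections in step 2. By the Cauchy–Schwarz inequality, the last terms sum over $k$ to at most $2\tau\|X'\mathsf z\Psi\|$.

Now $X'\mathsf z\Psi=\mathrm i(X'\tan\nu)\Psi$, where $\nu=\varphi-G^{\mathsf T}q$. Lemma 2(b) and (7) yield

$$\mathsf E(|z|^2-n)\le C\tau^2/n+C\tau\Lambda^{-1/6}+o(1)\le Cd\Lambda^{-1/24}.$$

Because the $z_i$ are odd, $|z-\operatorname{sgn}z|^2\le|z|^2-n$. With probability $0.99$, both the squared norm and the support size of this integer vector are thus at most $Cd\Lambda^{-1/24}$. On supports of that size, (4) gives $\|G_S\|\le C\sqrt d$. Hence

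$$|G(z-\operatorname{sgn}z)|\le Cd\Lambda^{-1/48}\le Cd/R .$$

Together with (10), this shows that the exact algorithm succeeds with probability at least $0.9$.

*Implementation of step 4.* Let $V$ be a reversible circuit that runs the observer on $(s,\vartheta)$ and then applies Lemma 2(a). It leaves its inputs intact and writes a result $\hat X$ in auxiliary registers. Replace $U_t$ by $V^\dagger e^{\mathrm i\langle t,\hat X\rangle}V$.

Let $\Pi$ project onto $|\hat X-X(\varphi)|>2^{-d}$. Since $V$ commutes with $U_t$, the replacement changes the resulting vector by at most

$$2\|\Pi V\Psi_k\|+\tau2^{-d}\|\Psi_k\| .$$

Both $V$ and $\Pi$ commute with step 2, so $\sum_k\|\Pi V\Psi_k\|^2=\|\Pi V\Psi\|^2$. The density $|\Psi|^2$ is exactly the law of the experiment together with the readings $\varphi$. Thus $\mathsf E\|\Pi V\Psi\|^2\le0.01+o(1)$. The output law changes by at most $0.2+o(1)$ in total variation.

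*Finite precision.* Store every register on a sufficiently fine grid, of mesh $2^{-\mathrm{poly}(d)}$, and identify grid states with step functions. The Lipschitz bounds make the resulting errors in $\Psi$ and $U_t$ equal to $o(1)$. On step functions, the discrete Fourier transform measures the frequency modulo the number of grid points. All frequencies above have polynomially bounded second moments, so wrap-around has probability $o(1)$.

The success probability is therefore at least $0.7-o(1)$. ∎

### D. Simulating the Sparse Noise

To prove Proposition 1, we construct an experiment whose observer can produce an instance of (1). Put

$$L=\sqrt D,\qquad\delta=\varepsilon/L\in[\eta,1],\qquad W=20R\sqrt\ell,\qquad N=\lceil2d/\rho_x\rceil .$$

Condition (3) gives

$$\eta^2\le L^3,\qquad WL\le1/4,\qquad ML^2\le3dR^{-9}\ell^{-6}. \tag{11}$$

The scaled noise $w_i/L$ has density $P=\eta\gamma_\delta+(1-\eta)\gamma_{1/L}$. Since $\varepsilon\ge20\eta$, the height of its narrow component satisfies

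$$\kappa:=\eta\gamma_\delta(0)\le\gamma_{1/L}(0)/20 .$$

*The narrow component as a mixture of cosines.* Let $\xi\sim\mathcal N(0,\delta^{-2})$, so that $\eta\gamma_\delta(v)=\kappa\,\mathsf E\cos\xi v$. Round $\xi^2/4$ at random, without bias, to a neighboring integer $J$. Define

$$\psi(v)=\mathsf E\cos(2\sqrt J\,v),\qquad\Delta=\eta\gamma_\delta-\kappa\psi .$$

Then $|\psi'|\le1/\delta$ and $\Delta(0)=0$.

For $m=2,3$, the $m$th derivative of $a\mapsto\cos2\sqrt a$ is bounded by $C(1+a)^{-m/2}$ on $a\ge0$. Hence, for $|v|\le2W$ and real $j\ge0$,

$$\big|\partial_v\partial_j^2\cos(2\sqrt j\,v)\big|\le C|v|^3(1+jv^2)^{-1/2}\le CW^3(1+j)^{-1/2}.$$

Unbiased rounding is linear interpolation in $j$. Therefore

$$\sup_{|v|\le2W}|\Delta'(v)|\le C\kappa W^3\,\mathsf E(1+|\xi|)^{-1}\le C\eta W^3\ell . \tag{12}$$

*The experiment.* Draw independent copies $J_1,\dots,J_M$ of $J$. Their expected sum is $ML^2/(4\varepsilon^2)\le n/2$. The event $\sum_iJ_i>n$ thus has probability $o(1)$, and on it we set all $J_i=0$.

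Let $b_i$ be the sum of $J_i$ fresh columns. Put $a_i=b_i/\sqrt{J_i}$, or draw a new Gaussian $a_i$ if $J_i=0$. The $a_i$ are independent $\mathcal N(0,I_d)$ vectors, and they are independent of the $J_i$.

The amplitude of $q$ is the square root of the $\mathcal N(0,R^2I_d/d)$ density, multiplied by a linear radial cutoff between $3R/2$ and $2R$ and normalized. The cutoff changes the state by $o(1)$. The Fisher information of this prior is $d^2/R^2+o(1)$.

Write $u_i=\langle a_i,q\rangle$ and

$$\bar\psi(u)=\frac1{2W}\int_{-W}^W\psi(v-u)\,dv,\qquad\chi(u)=\min\{1,(2-2|u|/W)_+\}^2 .$$

Given $q$, the entries $s_i$ of the side information are independent. At $u=u_i$, the entry $s_i$ is a special symbol $*$ with probability $8W\kappa\chi(u)$. Otherwise it is real, with sub-probability density

$$f(v,u)=P(v-u)-\mathbb 1_{\{|v|\le W\}}\,\kappa\chi(u)\big[4+\psi(v-u)-\bar\psi(u)\big]. \tag{13}$$

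The total mass is one. The subtracted term is at most $0.3\,\gamma_{1/L}(0)$. It occurs only when $|v-u|\le2W\le1/(2L)$, where $P(v-u)\ge0.8\,\gamma_{1/L}(0)$. Hence $f(v,u)\ge P(v-u)/2$ everywhere.

Apart from the negligible cutoff, $\sqrt p$ is a product of $O(d)$ explicit one-dimensional conditional amplitudes. Each can be tabulated on polynomially many cells and prepared to accuracy $d^{-2}$ by controlled rotations. Condition 1 of Lemma 3 follows.

*The Fisher information.* One entry $s_i$ carries information

$$I(u)=8W\kappa\frac{\chi'(u)^2}{\chi(u)}+\int\frac{(\partial_uf)^2}{f}\,dv$$

about $u$, where the first term is zero when $\chi=0$. The bounds $f\ge P/2$ and $|\psi'|\le1/\delta$ give $I(u)\le C\delta^{-2}\le C\eta^{-2}$ for almost every $u$.

For $|u|<W/2$, the narrow component cancels inside the window:

$$f=(1-\eta)\gamma_{1/L}(v-u)+\mathbb 1_{\{|v|>W\}}\eta\gamma_\delta(v-u)+\mathbb 1_{\{|v|\le W\}}\big[\Delta(v-u)-4\kappa+\kappa\bar\psi(u)\big].$$

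The first term contributes at most $CL^2$ to $I(u)$. The second contributes at most $C\delta^{-2}e^{-W^2/16}\le C\eta^2$. For the third, use

$$\kappa\bar\psi'(u)=\frac{\kappa\psi(-W-u)-\kappa\psi(W-u)}{2W}.$$

By (12), $\Delta(0)=0$ and $\gamma_\delta(W/2)\le C$, the derivative of the bracket is at most $C\eta W^3\ell$ in absolute value. Since $f\ge cL$ on the window, (11) gives

$$I(u)\le C\big(L^2+\eta^2W^7\ell^2/L\big)\le CL^2R^7\ell^6\qquad(|u|<W/2).$$

Because $|q|\le2R$, the Cauchy–Schwarz inequality gives

$$\mathsf E[|a_i|^2;\ |u_i|\ge W/2]\le Cd\,e^{-W^2/(64R^2)}\le Cd\eta^6 .$$

Fisher information adds over the prior and the conditionally independent entries. By (11),

$$\mathcal I=\frac{d^2}{R^2}+o(1)+\sum_i\mathsf E\,|a_i|^2I(u_i)\le\frac{2d^2}{R^2}+CdML^2R^7\ell^6\le\frac{Cd^2}{R^2}.$$

This is condition 2.

*The observer.* If $s_i$ is real, put $v_i=s_i$. If $s_i=*$, draw $v',v''$ independently and uniformly from $[-W,W]$. Put $v_i=v'$ with probability $\cos^2(\sqrt{J_i}\,v'-\vartheta_i)$, and $v_i=v''$ otherwise.

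The reading is $\vartheta_i=\sqrt{J_i}\,u_i+\nu$. Averaged over $\nu$ and $J_i$, the acceptance probability is $\frac12+\frac14\psi(v'-u_i)$. Given $s_i=*$, the density of $v_i$ on $[-W,W]$ is therefore

$$\frac{4+\psi(v-u_i)-\bar\psi(u_i)}{8W}.$$

This restores exactly the term subtracted in (13). Conditionally on $q$ and the $a_i$, the differences $v_i-u_i$ are thus independent with density $P$.

Next the observer draws a support from the signal prior and selects $d$ of its indices, which is possible with probability $1-o(1)$. On these indices it sets the rows of $\sqrt N A$ equal to the $a_i$, and implicitly sets

$$x/\sqrt N=\tilde\theta+Lq,\qquad \tilde\theta\sim\mathcal N\Big(0,\Big(\frac1{\rho_xN}-\frac{L^2R^2}{d}\Big)I_d\Big).$$

The variance is positive by (11). The observer samples $\tilde\theta$ and all remaining entries of $A$ and $x$ itself. It forms $y_i$ by adding their known contributions to $Lv_i$.

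The triple $(A,x,y)$ is within $o(1)$ in total variation of the model (1)–(2), and the observer knows the support. A decoder that attains $c_0^2D$ therefore reveals $q$ within $c_0$ with probability at least $0.99-o(1)$. This is condition 3. Lemma 3 and Lemma 1(ii) now prove Proposition 1. ∎

### E. Proof of Proposition 2

Put $\theta=x/\sqrt N$ and let $a_i\sim\mathcal N(0,I_N)$ be the rows of $\sqrt NA$. With probability $1-o(1)$, we have $|\theta|\le2$ and $\theta$ has at most $K=\min\{N,\lceil2\rho_xN\rceil\}$ non-zero entries.

Suppose that $h=\theta-\hat\theta$ satisfies $|h|\le s\le2$. Take $m$ fresh rows, with residuals $r_i=\langle a_i,h\rangle+w_i$. For a function $\omega$, put $\mu(h)=\mathsf E\,\omega'(r_i)$. The new estimate keeps the $K$ largest entries, in absolute value, of

$$\hat\theta+\frac1{m\mu(0)}\sum_ia_i\omega(r_i)=:\theta+\zeta .$$

Its error is at most $2\max_{|S|\le2K}|\zeta_S|$.

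By Gaussian integration by parts and the law of large numbers, the component of $\zeta$ along $h$ is $(\mu(h)/\mu(0)-1)h+o(1)$. Given the residuals, its orthogonal component is isotropic Gaussian on $h^\perp$. A union bound over $S$ shows that the new error is at most $s/2$, with probability $1-o(1)$, provided that

$$|\mu(h)/\mu(0)-1|\le0.02,\qquad m\ge C\bar\rho N\,\frac{\mathsf E\,\omega(r_i)^2}{s^2\mu(0)^2}.$$

For $\omega(r)=r$, it suffices to take $m=C\bar\rho N/s^2$. Starting from $\hat\theta=0$ and summing over dyadic $s$ proves (a).

For $\varepsilon\le s\le\eta^{2/3}$, take $\omega(r)=re^{-r^2/(200s^2)}$. If $r\sim\mathcal N(0,v)$, then $\mathsf E\,\omega'(r)=(1+v/(100s^2))^{-3/2}$. Hence the first condition holds and $\mu(0)\ge\eta/2$. Also $\mathsf E\,\omega(r_i)^2\le Cs^2(\eta+s)\le Cs^3$, so $m=C\bar\rho Ns/\eta^2$ suffices.

Use the linear rule above $s=\eta^{2/3}$ and the nonlinear rule below it. Both geometric sums of batch sizes are at most $C\bar\rho N\eta^{-4/3}$. This proves (b).

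For (c), maximize $\sum_ie^{-r_i^2/(2\varepsilon^2)}$ over an $\varepsilon$-net of the $K$-sparse vectors of norm at most 2. The net has log-size at most $CK\ln(eN/(K\varepsilon))$. Each summand lies in $[0,1]$ and has mean

$$\eta\big(2+|h|^2/\varepsilon^2\big)^{-1/2}+(1-\eta)\big(1+(1+|h|^2)/\varepsilon^2\big)^{-1/2}\le2\varepsilon .$$

This mean drops by at least $\eta/6$ between $|h|\le\varepsilon$ and $|h|\ge2\varepsilon$. By Bernstein's inequality, an empirical mean deviates by $\eta/20$ with probability at most $2e^{-cM\eta^2/\varepsilon}$. A union bound completes the proof. ∎

### F. Proof of Proposition 3

We use the hardness theorem for continuous learning with errors [20], in the following form. Let $s$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and let $\beta_0$ be inverse polynomial in $d$. Consider independent samples

$$(g,z),\qquad g\sim\mathcal N(0,I_d),\qquad z=\langle g,s\rangle+e\pmod 1,\qquad e\sim\mathcal N(0,\beta_0^2).$$

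An efficient test that distinguishes them from samples with independent uniform $z$ gives a polynomial-time quantum algorithm for GapSVP with factor $\tilde O(d/\beta_0)$. The use of a random period below is related to constructions in [21].

Put $N=\lceil2d/\rho_x\rceil$ and $L=\eta^{2/3}$, so that $MdL^2=o(1)$ and $dL=o(1)$. For each sample, draw an independent copy $r$ of $|g|$. Set $\lambda=r/|g|$ and $a=\lambda g$. Then $a$ is standard Gaussian and independent of $|g|$.

At a total variation cost of $o(1)$, condition all radii to lie in $[0.8\sqrt d,1.25\sqrt d]$. Given $a$, the density $\mu$ of $1/\lambda$ is then unimodal, supported in $[1/2,2]$, and bounded by $C\sqrt d$.

Draw $Y\sim\mathcal N(0,1)$. With probability

$$\pi_a=\eta\big/\,\mathsf P\{|Y|\le L\lambda/2\mid a\}\le C\eta/L,$$

output the point of $L\lambda(z+\mathbb Z)$ nearest to $Y$. Otherwise output $Y$.

For the analysis, shift $Y$ by $L\langle a,s\rangle$, and in the first case also by $L\lambda e$. Over all $M$ rows this costs $O(L\sqrt{Md})=o(1)$ in total variation. Apart from the term $L\lambda e$, the output is now $L\langle a,s\rangle+w$. Here $w$ is a standard Gaussian that is rounded to $L\lambda\mathbb Z$ with probability $\pi_a$. Its atom at zero has mass exactly $\eta$.

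The continuous part of a rounded Gaussian has density

$$S(v)=\gamma_1(v)\,\big[1+O(L(1+|v|))\big]\,\frac1t\sum_{j\ge1}\mu(j/t),\qquad t=|v|/L,\quad0<|v|\le\ln N .$$

This follows by the change of variables $|v|=jL\lambda$. By unimodality, the Riemann sum $t^{-1}\sum_j\mu(j/t)$ differs from 1 by at most $C\sqrt d/(1+t)$. Hence

$$\int_{|v|\le\ln N}(S-\gamma_1)^2/\gamma_1\le CdL .$$

The remaining tails are superpolynomially small. Given $a$, the squared Hellinger distance from the law of $w$ to $\eta\delta_0+(1-\eta)\gamma_1$ is therefore at most

$$C(\eta^2+\pi_a^2dL)\le CdL^2 .$$

Its sum over the rows is $o(1)$.

Embed these rows on $d$ support indices as in Section IV-D, now with $x/\sqrt N=\tilde\theta+Ls$ and $\tilde\theta$ drawn from the true prior. The shift costs $O(dL)=o(1)$ in total variation. Take $\beta_0$ to be a sufficiently small inverse polynomial. Then, with probability $1-o(1)$, the terms $L\lambda e$ change none of the rounded observations.

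The decoder now gives $\hat s$ with $|\hat s-s|\le0.1$, with probability at least $0.99-o(1)$. On fresh samples, $\cos2\pi(z-\langle g,\hat s\rangle)$ then has mean at least $1/2$, whereas its mean is zero for uniform $z$. Averaging over $d$ fresh samples gives the required test. ∎
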